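# Horizon-Free Index Policies for Experimentation on a Brownian Path: The Best Regret Exponent Is Two

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem Definition:** A firm tests products from a continuum and commercializes the best one it finds. Performance is a Brownian path, and tests are noiseless. Yang, Guda and Li (2026) propose a segment-based search for this problem, in which each gap between tested products is scored once, from local information. We ask how well any rule of this kind can perform.

**Methodology:** We study horizon-free index policies. The score and the test point of a segment may be any functions of the tests that created it and its ancestors. They may not depend on the testing budget, and ties go to the leftmost segment. Our main tool is an inequality for the cube root of the overshoot of a Brownian bridge.

**Results:** No such policy has expected simple regret $O(T^{-\beta})$ after $T$ tests for any $\beta>2$. An explicit one has regret at most $T^{-2+o(1)}$. Segment-based search has regret $T^{-1/2}$ up to logarithmic factors, which is the non-adaptive rate. The exponent two also governs search delegated to teams that do not communicate, even when the budget is known.

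**Implications:** Policies that use the whole history are known to attain every polynomial rate. Hence no horizon-free index policy keeps pace with the forward-looking optimum, even with polynomially more tests. Still, a better local rule quadruples the exponent of segment-based search.

**Keywords:** Learning Spillovers, Index Policies, Brownian Motion, Simple Regret.

## 1 Introduction

Index rules are the standard prescription for search among independent alternatives. Each alternative is scored from its own data, and the highest score is examined next. A manager who follows such a rule never revises one score because of news about another alternative.

Yang, Guda and Li (2026), henceforth YGL, study product experimentation in which the alternatives form a continuum and performance is a Brownian path. Tested products cut the continuum into segments that are conditionally independent, so an index over segments is a natural goal. YGL analyze two policies. The expected improvement policy compares every segment with the best product found so far, and must rescore all segments when that product changes. The segment-based search compares each segment with its own endpoints. It is a true index policy and is cheaper to compute, but it converges more slowly in their simulations.

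Is the slow convergence a defect of that particular score, or the cost of using an index at all? We show that both matter, and we quantify each.

### 1.1 Illustrative Example

A beverage firm is choosing a level of sweetness. After testing the two extremes and one intermediate recipe, it gives the drier recipes to one team and the sweeter recipes to another. Each team tests a recipe and divides its range in the same way. Headquarters only decides which pending test to fund next, using scores that the teams report.

A team near a local peak does not know whether another team has found a higher one. Refining every local peak wastes most tests, while abandoning peaks risks losing the best product. Our results measure the unavoidable cost of this uncertainty.

### 1.2 A Preview of the Model

We use the mean-equivalent model of YGL and their performance measure, expected simple regret. A segment's score and test point may depend on its location, its endpoint values, and the whole chain of tests that produced it. We impose no monotonicity or continuity. The substantive restrictions are that a segment sees no test outside this chain, that ties go to the leftmost segment, and that the same rule is used for every budget. Neither of YGL's policies uses the budget.

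### 1.3 A Preview of the Main Results

| Policy class | Regret exponent | Source |
|---|---|---|
| Best non-adaptive design | $1/2$ | Ritter (1990) |
| Segment-based search | $1/2$ | Theorem 4 |
| Best horizon-free index policy | $2$ | Theorems 2 and 3 |
| Best delegated search, budget known | $2$ | Theorems 1 and 3 |
| Unrestricted policies | arbitrarily large | Calvin et al. (2017) |

The lower bounds use a potential that no test can reduce in expectation. The policy that attains the exponent repeatedly trims a segment from its weaker end. The best product then probably stays in the part that remains, and the trimmed pieces can be given low priority.

## 2 Literature Review

### 2.1 Search and Index Policies

Weitzman (1979) and Gittins (1979) prove the optimality of index rules for independent alternatives. Weiss (1988) treats branching bandits, and Zhang (2026) gives an index solution for search on a tree, where a node's index depends on the signals of its ancestors. We borrow that information structure. In those models the branching structure is given, and the index is tied to a cost or a discount factor. Here the firm chooses where to branch, and one index must serve all budgets.

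Callander (2011) uses a Brownian path to model search by trial and error, and Erat and Kavadias (2008) study spillovers among finitely many designs. The closest paper is YGL, who prove that expected improvement and its segment-based version are unimodal on each segment. They compare regret numerically and give no rates. For exhaustive search of a list, Fraigniaud et al. (2016) show that lack of coordination costs only a constant factor. In our setting it changes the rate.

### 2.2 Global Optimization of Brownian Motion

Bayesian search on a Brownian path goes back to Kushner (1964); see also Locatelli (1997). Pintér (1992) gives convergence conditions for general algorithms that split the cell with the highest score. The best non-adaptive error has order $T^{-1/2}$ (Ritter, 1990). Calvin et al. (2017, Theorem 1) show that for every $p$ there is an adaptive algorithm with expected error $O(T^{-p})$. Its scores use the best value and the shortest segment in the entire history.

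Grill et al. (2018) reach accuracy $\varepsilon$ with probability $1-\varepsilon$ using $O(\ln^2(1/\varepsilon))$ tests on average. Their score is local, but it is tuned to $\varepsilon$ and the search is stopped centrally, so it lies outside both of our classes. The lower bound of Calvin (2007), which holds for all algorithms, has order $\exp(-cT/\ln T)$. We know of no earlier polynomial lower bound for general index policies or for delegated search.

## 3 Model

Performance $f$ is a standard Brownian motion on $[0,1]$ with $f(0)=0$. A test at $x$ reveals $f(x)$. As in both policies of YGL, the first test is $x_1=1$. Each later test lies in the interior of an existing segment and splits it into two *children*, so $T$ tests leave $T$ segments. The firm commercializes its best known product. With $x_0=0$, the simple regret and its mean are

$$r_T=\max_{[0,1]}f-\max_{0\le i\le T}f(x_i),\qquad R_T=\mathbb E\,r_T .$$

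The *regret exponent* of a policy is $\liminf_{T\to\infty}\ln(1/R_T)/\ln T$.

The *lineage* $\mathcal L_S$ of a segment $S$ lists the endpoints of $S$ and of all its ancestors, with their performances. All rules below are measurable. They may also use a common random seed independent of $f$, which we count as part of every lineage.

**Definition 1.** A *horizon-free index policy* assigns to each segment $S$ an index $I(S)\in\mathbb R$ and an interior test point. Both are functions of $\mathcal L_S$ alone, and in particular do not depend on $T$. In each period the firm tests the existing segment with the largest index, choosing the leftmost in case of a tie.

**Definition 2.** A *delegated search* decides from $\mathcal L_S$ alone whether to split $S$, and where. Unsplit segments are *leaves*. The number of leaves $N$ must be finite almost surely.

A delegated search of $[0,1]$ makes $N$ tests. It may be designed for a particular budget, but no one ranks its segments against each other.

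Throughout, $c$ and $C$ are positive constants that may change from line to line.

## 4 Structural Results

All proofs are in Appendix A.

### 4.1 Beliefs Given a Lineage

Given $\mathcal L_S$, the path consists of independent Brownian bridges between consecutive points of the lineage. Let $S$ have length $\ell_S$ and endpoint values $u,v$. Write $h_S=\max\{u,v\}$, $M_S=\max_S f$, and $P_S(y)=\mathbb P(M_S>y\mid\mathcal L_S)$. Let $p_\ell$ be the $\mathcal N(0,\ell)$ density. By the reflection principle, for $y\ge h_S$,

$$P_S(y)=\frac{p_{\ell_S}(2y-u-v)}{p_{\ell_S}(u-v)}=\exp\Big(-\frac{2(y-u)(y-v)}{\ell_S}\Big).\tag{4.1}$$

In Lemmas 1 and 2, a test with outcome $\xi$ splits $S$ into $S'$ and $S''$, and expectations are conditional on $\mathcal L_S$.

**Lemma 1.** *For $y\ge h_S$,*

$$\mathbb E[P_{S'}(y)+P_{S''}(y);\,\xi<y]=P_S(y),\qquad \mathbb E[P_{S'}(y)P_{S''}(y);\,\xi<y]=\mathbb P(\xi\ge y).$$

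### 4.2 A Splitting Inequality

For $y\ge h_S$, define

$$\Psi_S(y)=\mathbb E\big[((M_S-y)^+)^{1/3}\mid\mathcal L_S\big]=\frac13\int_0^\infty x^{-2/3}P_S(y+x)\,dx,\qquad \psi_S(y)=-\Psi_S'(y)\ge0 .$$

Set $\psi_S(y)=0$ for $y<h_S$. The next inequality is the source of the exponent two.

**Lemma 2.** *For every segment, every interior test point and every $t\ge h_S$,*

$$\Psi_S(t)\le\mathbb E\int_t^\infty\Big[(1-P_{S''}(y))^{1/3}\psi_{S'}(y)+(1-P_{S'}(y))^{1/3}\psi_{S''}(y)\Big]dy .$$

### 4.3 A Potential

Fix a root segment $V$ and a level $t$. For $S$ equal to $V$ or descended from it, let

$$G_S(y)=\mathbf 1\{y\ge t\}\,\mathbb P\big(f\le y\text{ on }V\setminus\operatorname{int}S\mid\mathcal L_S\big),\qquad w_S=\int G_SP_S\,dy,\qquad \Phi_S=\int G_S^{1/3}\psi_S\,dy .$$

Thus $w_S$ is the expected margin by which $S$ beats both $t$ and the rest of $V$. For a delegated search of $V$, let $b_V$ be the best value it finds, endpoints included. Its regret above level $t$ is

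$$\rho_V(t)=\mathbb E\big[(M_V-\max\{t,b_V\})^+\big].$$

**Lemma 3.**

*(a) $\Phi_S\le\ell_S^{1/6}$, and $\Phi_S\le Cw_S^{1/3}$ for an absolute constant $C$.*

*(b) If $S$ is split, then $\mathbb E[\Phi_{S'}+\Phi_{S''}\mid\mathcal L_S]\ge\Phi_S$.*

*(c) In any delegated search of $V$, $\ \mathbb E\sum_{\text{leaves }S}w_S\le\rho_V(t)$.*

## 5 Analysis: The Best Index Policy

### 5.1 Delegated Search

By Lemma 3, the cube roots of the margins $w_S$ of the leaves have an expected sum bounded away from zero. Hölder's inequality turns this into a regret bound.

**Theorem 1.** *There is an absolute constant $c>0$ such that every delegated search of $[0,1]$ with $\mathbb EN\le T$ has expected simple regret at least $cT^{-2}$.*

### 5.2 Horizon-Free Index Policies

Theorem 1 does not apply directly to an index policy. Ranking segments conveys information: after a good discovery, high indices crowd out all other work. The number of indices above a fixed cutoff may also have infinite mean. We therefore need a bound that counts tests only when the maximum is below a given level.

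**Lemma 4.** *Fix a segment $V$, its endpoint values, and $Y\ge h_V+2$. There is a constant $C$, depending only on these, with the following property. For every delegated search of $V$ and all $Y\le t<t+2\delta\le Y+1$, if $n=\mathbb E[N;\,M_V\le t+2\delta]$ is finite, then*

$$n^2\rho_V(t)\ge e^{-C/\delta^2}.$$

The next result links the two classes of policies.

**Lemma 5.** *Suppose a horizon-free index policy has $r_T\to0$ almost surely. Condition on the seed and the first two tests, which leave a left segment $A$ and a right segment $B$. For almost every such outcome there is a constant $\tau_*\in[-\infty,\infty)$ for which the following hold almost surely.*

*(a) For $\tau>\tau_*$, the rule "split $S$ if $I(S)\ge\tau$" produces finitely many leaves $N_A$ in $A$ and $N_B$ in $B$. These leaves are the policy's segments after $T(\tau)=N_A+N_B$ tests.*

*(b) $T(\tau)\to\infty$ as $\tau\downarrow\tau_*$.*

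If a policy converges quickly, it cannot spend many tests on $B$ while much regret remains in $A$. By Lemma 4, few tests in $B$ force regret in $B$ at a slightly lower level. Alternating between $A$ and $B$ gives our main lower bound. This iteration over levels is in the spirit of Borel's growth lemma and De Giorgi's method.

**Theorem 2.** *For every horizon-free index policy and every $\beta>2$,*

$$\limsup_{T\to\infty}T^\beta R_T=\infty .$$

### 5.3 A Policy That Attains the Exponent

Our policy shrinks a bracket from its weaker end, as the search of Kiefer (1953) does for unimodal functions. Since a Brownian path is not unimodal, the trimmed pieces stay in the queue.

Fix an absolute constant $\lambda_0\ge4$ such that, for standard normal $Z$,

$$\mathbb E\sqrt{(1+\sigma Z)^+}\le1-\sigma^2/10\quad\text{whenever }\sigma^2\le1/\lambda_0.\tag{5.1}$$

Such a constant exists because the left side is $1-\sigma^2/8+o(\sigma^2)$.

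**Algorithm 1 (Nested Sweeps).** A *sweep* has a generation $k$, a weight $s$, and a *core*, which is initially the segment on which the sweep starts. The segment $[0,1]$ starts a sweep with $k=s=1$. A sweep uses $m=2^k$ and $\lambda=\lambda_0k^4$, and runs in phases $d=1,2,\dots$

1. At the start of phase $d$, let $\ell_d$ be the length of the core and set $\eta=\sqrt{\ell_d}/m$.
2. Before step $j=1,2,\dots$ of the phase, let the core have length $L$ and endpoint values that differ by $D\ge0$. Its index is
$$s_{d,j}=\frac{s}{5d^2(m+j)\ln^2(m+j)} .$$
Its test point is at distance $\min\{L/2,\,(D+\eta)^2/\lambda\}$ from the endpoint with the lower value.
3. When the core is tested, the child adjacent to that endpoint starts a new sweep with generation $k+1$ and weight $s_{d,j}$. The other child becomes the core.
4. The phase ends when the core has length at most $\ell_d/2$.

This is a horizon-free index policy. Each test requires a constant number of elementary function evaluations and priority-queue operations.

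**Theorem 3.** *For all large $T$, Algorithm 1 satisfies*

$$R_T\le T^{-2}\exp\big(C\sqrt{\ln T}\,\ln\ln T\big).$$

*The same bound holds for the delegated search that splits a segment when its index is at least $1/T$. That search has $N\le T$.*

Let $R_T^{\rm opt}$ be the infimum of $R_T$ over all adaptive policies, including forward-looking ones.

**Corollary 1.** *The largest regret exponent of a horizon-free index policy is exactly $2$. For every such policy and every integer $q\ge1$, the ratio $R_{T^q}/R_T^{\rm opt}$ is unbounded in $T$.*

## 6 Segment-Based Search

The segment-based search of YGL is the horizon-free index policy with

$$I(S)=\max_{x\in S}\mathbb E[(f(x)-h_S)^+\mid\mathcal L_S],$$

whose test point is the maximizer. YGL observe that it can test too much in unpromising regions. The next result shows that this removes any polynomial gain from adaptivity.

**Theorem 4.** *Segment-based search satisfies, for $T\ge2$,*

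$$\frac{c}{\sqrt T\,\ln T}\le R_T\le\frac{C\ln T}{\sqrt T}.$$

## 7 Extension: Linear Mean

Suppose $f$ has a known linear mean and a known diffusion parameter $\sigma_0$. Dividing by $\sigma_0$ restores unit variance. Given $f(1)$, the path is then a Brownian bridge whatever the drift. The proofs of Theorems 2 and 3 are conditional on $f(1)$, and the bound in Theorem 3 is uniform in it. In Theorems 1 and 4, the law of $f(1)$ affects only the constants. All four theorems therefore hold in this setting, with constants that depend on the drift and on $\sigma_0$.

## 8 Conclusion

On a Brownian path with noiseless tests, scoring each segment once from its own lineage, without knowing the budget, limits the regret exponent to two. This limit is attained. Of the gap between segment-based search and unrestricted search, the part from $1/2$ to $2$ can be closed by a better local rule. Going further requires a policy outside this class, for example one that shares the best value found so far.

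Our results are asymptotic, and we do not claim that Algorithm 1 is preferable for small budgets. Theorem 2 bounds regret along an infinite sequence of horizons, not at every horizon. The exact subpolynomial factor and the case of several design dimensions remain open.

## A Proofs of Results in the Main Paper

**Proof of Lemma 1.** Let the children have lengths $\ell_1,\ell_2$. The density of $\xi$ is $p_{\ell_1}(\xi-u)p_{\ell_2}(\xi-v)/p_{\ell_S}(u-v)$. By (4.1), the first expectation multiplied by $p_{\ell_S}(u-v)$ is

$$\int_{\xi<y}p_{\ell_1}(2y-u-\xi)p_{\ell_2}(\xi-v)\,d\xi+\int_{\xi<y}p_{\ell_1}(\xi-u)p_{\ell_2}(2y-\xi-v)\,d\xi .$$

Substitute $\xi\mapsto2y-\xi$ in the second integral. The sum becomes the convolution $p_{\ell_S}(2y-u-v)$, which proves the first identity. The second follows by comparing the first with

$$P_S(y)=\mathbb P(\xi\ge y)+\mathbb E[P_{S'}+P_{S''}-P_{S'}P_{S''};\,\xi<y].\qquad\square$$

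**Proof of Lemma 2.** Shift values so that $t=0$, $u=-a$ and $v=-b$, with $a,b\ge0$. Put $q_1(x)=p_{\ell_1}(a+x)$ and $q_2(x)=p_{\ell_2}(b+x)$. For $z\ge0$ define

$$F_q(z)=\int_0^\infty x^{-2/3}q(z+x)\,dx,\qquad J_q(z)=\int_{-z}^zq(x)^{2/3}\big(q(x)-q(z)\big)^{1/3}dx .$$

Every function $q$ used below decreases on $(0,\infty)$ and has $q(-x)\ge q(x)$ for $x>0$. Hence $-F_q'\ge0$ and $J_q\ge0$.

*Step 1: Reformulation.* Let $c_0=2^{-1/3}/3$. By (4.1),

$$p_{\ell_S}(u-v)\Psi_S(0)=c_0\iint_{x+x'>0}(x+x')^{-2/3}q_1(x)q_2(x')\,dx\,dx' .$$

For $y>\max\{0,\xi\}$, (4.1) also gives

$$q_1(\xi)\psi_{S'}(y)=-2c_0F_{q_1}'(2y-\xi),\qquad P_{S''}(y)=q_2(2y-\xi)/q_2(\xi),$$

and likewise with the children exchanged. The substitution $z=2y-\xi$ maps $\{y>\max\{0,\xi\}\}$ to $\{z>|\xi|\}$. So the lemma is equivalent to $\mathcal D(q_1,q_2)\ge0$, where

$$\mathcal D(q_1,q_2)=\int_0^\infty\big(-F_{q_1}'J_{q_2}-F_{q_2}'J_{q_1}\big)dz-\iint_{x+x'>0}(x+x')^{-2/3}q_1(x)q_2(x')\,dx\,dx'.\tag{A.1}$$

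*Step 2: Symmetrization.* Let $\tilde q_i(x)=q_i(|x|)$, and let $e_i(x)=q_i(-x)-q_i(x)\ge0$ for $x>0$. Passing from $\tilde q_i$ to $q_i$ leaves $F_{q_i}$ unchanged on $[0,\infty)$. At most one of $x,x'$ is negative in the double integral, so that integral increases by

$$\int_0^\infty(F_{q_1}e_2+F_{q_2}e_1)\,dx.\tag{A.2}$$

For $k\ge0$, the map $x\mapsto x^{2/3}(x-k)^{1/3}$ on $x>k$ has derivative $\frac23g^{1/3}+\frac13g^{-2/3}$, where $g=1-k/x$. This is at least $1$ by the AM–GM inequality. Hence $J_{q_i}(z)-J_{\tilde q_i}(z)\ge\int_0^ze_i$. By Tonelli's theorem, the first integral in (A.1) increases by at least (A.2). Therefore $\mathcal D(q_1,q_2)\ge\mathcal D(\tilde q_1,\tilde q_2)$.

*Step 3: Mixtures.* For $k\ge0$, $e^{-k|x|}$ is a positive mixture of the functions $e^{-sx^2}$, $s\ge0$. So $\tilde q_i=\int p_s\,\mu_i(ds)$ for finite positive measures $\mu_i$. The map $q\mapsto F_q$ is linear, and the double integral in (A.1) is bilinear. Hölder's inequality gives $J_{\tilde q_i}\ge\int J_{p_s}\,\mu_i(ds)$. Thus

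$$\mathcal D(\tilde q_1,\tilde q_2)\ge\iint\mathcal D(p_s,p_{s'})\,\mu_1(ds)\mu_2(ds'),$$

which is nonnegative by Lemma B.2. $\square$

**Proof of Lemma 3.** (a) Note that $G_S=0$ below $h_S$. By (4.1), $\int_{h_S}^\infty P_S\le\sqrt{\ell_S}$. Jensen's inequality gives $\Phi_S\le\Psi_S(h_S)\le\ell_S^{1/6}$.

Next, for $y\ge h_S$ let $\zeta(y)=2(2y-u-v)/\ell_S$, so that $-P_S'=\zeta P_S$. Then

$$\psi_S(y)=\frac{P_S(y)}3\int_0^\infty x^{-2/3}\Big(\zeta+\frac{4x}{\ell_S}\Big)e^{-\zeta x-2x^2/\ell_S}dx\le CP_S(y)\big(\zeta+\ell_S^{-1/2}\big)^{2/3}.$$

By Hölder's inequality,

$$\Phi_S\le Cw_S^{1/3}\Big(\int_{h_S}^\infty P_S\,(\zeta+\ell_S^{-1/2})\,dy\Big)^{2/3},$$

and the last integral is at most $2$.

(b) By conditional independence, $G_{S'}=G_S(1-P_{S''})$ and $G_{S''}=G_S(1-P_{S'})$. The function $G_S^{1/3}$ is the distribution function of a measure on $[h_S,\infty)$. Integrate Lemma 2 over its lower limit with respect to this measure.

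(c) For $y\ge t$, $G_S(y)P_S(y)$ is the probability, given $\mathcal L_S$, that $f$ exceeds $y$ in the interior of $S$ and nowhere else in $V$. Whether a position in the tree is a leaf is determined by its lineage. For distinct leaves these events are disjoint, and each implies $b_V\le y<M_V$. Sum over positions and integrate over $y\ge t$. $\square$

**Proof of Theorem 1.** Take $V=[0,1]$ and $t=0$. By Lemma 3(b), the expected sum of $\Phi_S$ over the leaves of the tree truncated at depth $k$ is at least $\mathbb E\Phi_V$. This is a positive absolute constant. The tree has fewer than $2N$ segments, so the expected number at depth $k$ tends to zero. Since $\Phi_S\le1$, we may let $k\to\infty$. Lemma 3 and Hölder's inequality then give

$$\mathbb E\Phi_V\le\mathbb E\sum_{\text{leaves}}\Phi_S\le C\,\mathbb E\sum_{\text{leaves}}w_S^{1/3}\le C\rho_V(0)^{1/3}(\mathbb EN)^{2/3}.$$

Finally, $\rho_V(0)$ is the expected simple regret. $\square$

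**Proof of Lemma 4.** Let $y=t+\delta$. Call a segment *low* if all values of its lineage in $V$ are below $y$.

*Step 1: Counting low segments.* Suppose that all values of a lineage in $V$ are at most $z-\epsilon$, and that its points cut $V$ into pieces of lengths $l_i$. Since $1-e^{-x}\ge e^{-1/x}$ for $x>0$ and $\sum l_i\le1$,

$$\mathbb P(M_V\le z\mid\mathcal L_S)\ge\prod_i\big(1-e^{-2\epsilon^2/l_i}\big)\ge e^{-1/(2\epsilon^2)}.\tag{A.3}$$

Take $z=t+2\delta$ and $\epsilon=\delta$, and sum over positions in the tree. The expected number of low segments is at most $2ne^{1/(2\delta^2)}$.

*Step 2: A potential carried by low segments.* Define

$$\tilde\Phi_S=\mathbf 1\{S\text{ is low}\}\big(\Phi_S-19\,\ell_S^{1/6}P_S(y)\big).$$

Suppose a low segment $S$ is split. Condition on $\mathcal L_S$ and put $\pi_S=\mathbb P(\xi\ge y)$. The children are low exactly when $\xi<y$. By Lemma 3(a) and (b),

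$$\mathbb E[\Phi_{S'}+\Phi_{S''};\,\xi<y]\ge\Phi_S-2\ell_S^{1/6}\pi_S .$$

Let $S'$ be the shorter child. The second identity of Lemma 1 gives $\mathbb E[P_{S'}(y);\,\xi<y]\ge\pi_S$. The first identity then gives

$$\mathbb E\big[\ell_{S'}^{1/6}P_{S'}(y)+\ell_{S''}^{1/6}P_{S''}(y);\,\xi<y\big]\le\ell_S^{1/6}\big(P_S(y)-(1-2^{-1/6})\pi_S\big).$$

Since $19(1-2^{-1/6})>2$, we obtain

$$\mathbb E[\tilde\Phi_{S'}+\tilde\Phi_{S''}\mid\mathcal L_S]\ge\tilde\Phi_S.\tag{A.4}$$

If $S$ is not low, both sides of (A.4) vanish.

*Step 3: A starting segment.* From $V$, follow the longer child until reaching a leaf or a segment of length at most $\delta^2/38^6$. Call this segment $S_0$. Its length is at least $\min\{\ell_V,\delta^2/(2\cdot38^6)\}$. Whether a given position is $S_0$ is determined by its lineage.

Let $E$ be the event that all values of its lineage in $V$ are within $1$ of the interval spanned by the endpoint values of $V$. By (4.1), $\mathbb P(E)\ge1-2e^{-2}>1/2$. On $E$, the segment $S_0$ is low, $P_{S_0}(y)\ge e^{-C/\delta^2}$, and $G_{S_0}(t)\ge e^{-1/2}$ by (A.3). Hence

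$$\Phi_{S_0}\ge G_{S_0}(t)^{1/3}\Psi_{S_0}(t)\ge\tfrac34\delta^{1/3}P_{S_0}(y).$$

If $S_0$ is not a leaf, then $19\ell_{S_0}^{1/6}\le\delta^{1/3}/2$, so $\tilde\Phi_{S_0}\ge\frac14\delta^{1/3}P_{S_0}(y)$. In that case, iterate (A.4) below $S_0$ as in the proof of Theorem 1. The limit is justified by Step 1, because $\tilde\Phi$ is bounded and vanishes off low segments. Combining the two cases,

$$\mathbb E\sum_{\text{low leaves}}\Phi_S\ge\tfrac18\delta^{1/3}e^{-C/\delta^2}.$$

By Lemma 3, Hölder's inequality and Step 1, the left side is at most $C\rho_V(t)^{1/3}\big(2ne^{1/(2\delta^2)}\big)^{2/3}$. Cubing and enlarging $C$ proves the lemma. $\square$

**Proof of Lemma 5.** The test-point rule defines an infinite binary tree of segments. We first show that almost surely every one of them is eventually split.

Fix a position in this tree, with segment $S$. The event that $S$ is created but never selected is determined by $\mathcal L_S$ and the path outside the interior of $S$. Given these, the path on $S$ is a bridge, and with positive probability it exceeds the maximum of the outside path. In that case $r_T\not\to0$. So the event is null, and induction on depth proves the claim.

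Let $\tau_A$ be the infimum of the indices of $A$ and its descendants, and define $\tau_B$ likewise. If $\tau>\tau_B$, a segment in $B$ with index below $\tau$ is eventually selected. At that time all existing indices are below $\tau$, including those in $A$. Thus $\tau_A\le\tau_B$, and by symmetry $\tau_A=\tau_B$. These two variables are conditionally independent, so they equal a constant $\tau_*$.

For $\tau>\tau_*$, there is a first time at which all existing indices are below $\tau$. The segments split in $A$ and $B$ before that time are exactly those split by the threshold rule. This proves (a).

Suppose $T(\tau)$ stays bounded as $\tau\downarrow\tau_*$. Then at some time all existing indices equal $\tau_*$, which must be finite. From then on, $A$ always contains a segment with index at least $\tau_*$, and ties go to the left. So no segment of $B$ is selected again, a contradiction. This proves (b). $\square$

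**Proof of Theorem 2.** Suppose $R_T=O(T^{-\beta'})$ for some $\beta'>2$, and fix $\beta\in(2,\beta')$. Since $r_T$ is nonincreasing,

$$\mathbb E\sup_TT^\beta r_T\le\sum_{j\ge0}2^{(j+1)\beta}R_{2^j}<\infty .$$

In particular, $r_T\to0$ almost surely. Condition on a seed and first two tests for which Lemma 5 applies and the conditional mean $\Xi$ of $\sup_TT^\beta r_T$ is finite. Let $Y=\max\{h_A,h_B\}+2$.

Fix $\tau>\tau_*$, and consider the threshold searches of $A$ and $B$. They are independent. Both $\rho_A(t)$ and $\rho_B(t)$ are positive for all $t$, because a bridge on a leaf can exceed any level.

On $\{M_B\le t\}$ we have $r_{T(\tau)}\ge(M_A-\max\{t,b_A\})^+$. Also $T(\tau)\ge N_B$. By independence,

$$\rho_A(t)\,\mathbb P(M_B\le t)\le\mathbb E\,r_{T(\tau)},\qquad \rho_A(t)\,\mathbb E[N_B^\beta;\,M_B\le t]\le\Xi.\tag{A.5}$$

The second bound gives $\mathbb E[N_B;\,M_B\le t]\le(\Xi/\rho_A(t))^{1/\beta}$. The same holds with $A$ and $B$ exchanged.

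Let $U(t)=-\ln\min\{\rho_A(t),\rho_B(t)\}$, which is finite and nondecreasing. Applying Lemma 4 to both segments, for $Y\le t<t+2\delta\le Y+1$,

$$U(t)\le\frac2\beta\,U(t+2\delta)+\frac C{\delta^2},$$

where $C$ does not depend on $\tau$. Iterating along the levels $t_k=Y+1-1/k$ gives

$$U(Y)\le4C\sum_{k=1}^{K}(2/\beta)^{k-1}k^2(k+1)^2+(2/\beta)^KU(Y+1).$$

Let $K\to\infty$. Since $\beta>2$, we get a bound on $U(Y)$ that does not depend on $\tau$. By the first part of (A.5), $\mathbb E\,r_{T(\tau)}$ is bounded away from zero. But it tends to zero as $\tau\downarrow\tau_*$, by Lemma 5(b) and dominated convergence. This is a contradiction. $\square$

**Proof of Theorem 3.** *Step 1: Budget.* The indices of the cores of a sweep of weight $s$ sum to at most $s\pi^2/(30\ln2)<s/2$. They are also the weights of the sweeps that it starts. So the indices of all segments in the infinite tree sum to less than $1$.

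Let $\tau=1/T$. Fewer than $T$ segments have index at least $\tau$. Hence the threshold search has $N\le T$, and the index policy completes it within $T$ tests. It suffices to bound the regret of the threshold search.

A sweep of generation $k$ has weight at most $2^{-k(k-1)/2}$. So for some $K=O(\sqrt{\ln T})$, sweeps of generation $K$ have weight below $\tau$ and make no tests.

*Step 2: Regularity.* Let $\Lambda=4\sqrt{\ln T}$. Call a sweep *regular* if the following hold for all tests, segments and phases of the threshold search within its starting segment:

1. Every test outcome is within $\Lambda$ conditional standard deviations of its conditional mean.
2. Every segment has $M_S\le h_S+\Lambda\sqrt{\ell_S}$.
3. Every phase, with its own parameter $m$, executes at most $m\ln^4T-1$ steps.

We show that the initial sweep is regular with probability $1-O(T^{-7})$. For conditions 1 and 2, this is a union bound over at most $T$ tests and $2T$ segments.

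For condition 3, divide each phase into *epochs*. An epoch that begins with higher endpoint value $h$ ends when that value exceeds $h+\eta$, or when the phase ends. The higher endpoint value of the core never decreases. Under condition 2, a phase therefore has at most $\Lambda m+1$ epochs.

During an epoch, let $a\ge b$ be the distances of the core's endpoint values below $h+2\eta$. Then $\eta\le b\le2\eta$ and $D+\eta\le a\le2(D+\eta)$. A step of length $L/2$ ends the phase. Any other step replaces $a$ by a normal variable with mean at most $a$ and variance $\sigma^2$, where

$$\frac1{8\lambda}\le\frac{\sigma^2}{a^2}\le\frac1\lambda .$$

By (5.1), each step multiplies the expectation of $\sqrt{ab}\,\mathbf 1\{\text{the epoch is running}\}$ by at most $1-1/(80\lambda)$. While the epoch runs, $\sqrt{ab}\ge\eta$. Unless its first step ends the phase, it starts with $a\le2\sqrt\lambda\,m\eta$, so $\sqrt{ab}\le T\eta$ for large $T$. Thus an epoch outlasts $\lceil800\lambda\ln T\rceil$ steps with conditional probability at most $T^{-9}$.

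There are at most $T$ epochs. Since $\lambda=O(\ln^2T)$, outside the exceptional events each phase has $O(m\ln^{7/2}T)$ steps. This gives condition 3. By the Cauchy–Schwarz inequality, irregular outcomes contribute $O(T^{-7/2})$ to the expected regret.

*Step 3: Recursion.* For a sweep that starts on $V$, let $X_V=(M_V-b_V)\mathbf 1\{\text{the sweep is regular}\}$. This depends only on $\mathcal L_V$ and the path on $V$. We construct numbers $B_k$ such that every sweep of generation $k$ and weight $s$ satisfies

$$\mathbb E[X_V\mid\mathcal L_V]\le B_k\sqrt{\ell_V}\,(\tau/s)^2.\tag{A.6}$$

By condition 2 we may take $B_K=\Lambda$. Let $k<K$. For large $T$ and $j\le m\ln^4T$,

$$s/s_{d,j}\le d^2m\ln^6T,\qquad \ell_d\le2^{1-d}\ell_V.\tag{A.7}$$

The maximum over $V$ lies in the last core or in a trimmed piece.

The last core has index $s_{d,j}<\tau$. By condition 2 and (A.7), its contribution to $X_V$ is at most

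$$\Lambda\sqrt{\ell_d}\,(\tau/s_{d,j})^2\le m^2\ln^{13}T\,\sqrt{\ell_V}\,(\tau/s)^2 .$$

Now consider the piece $W$ trimmed at step $(d,j)$. It contributes at most $X_W\mathbf 1\{M_W=M_V\}$, and only when $j\le m\ln^4T$ and the sweep on $V$ is regular.

First suppose $\lambda\ge64\Lambda^2$. Let $v$ be the lower endpoint value of the core before the step. Conditions 1 and 2 give

$$M_W\le v+D/2+2\Lambda\sqrt{\ell_W}\le v+D/2+(D+\eta)/4 .$$

Since $M_V\ge v+D$, the equality $M_W=M_V$ forces $D\le\eta$. Then $\ell_W\le\eta^2$, the test outcome is at least $v-\eta$, and the path on the new core stays at or below $v+\eta$.

Condition on $\mathcal L_W$, with $D\le\eta$ and a test outcome of at least $v-\eta$. The new core has length at least $\ell_d/4$, and its endpoint values are at least $v-\eta$ and $v$. By (4.1), it stays at or below $v+\eta$ with probability at most $16\eta^2/\ell_d=16/m^2$. This event is conditionally independent of $X_W$. By (A.6) for generation $k+1$ and (A.7), the trimmed pieces contribute at most

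$$\sum_{d\ge1}m\ln^4T\cdot\frac{16}{m^2}\cdot B_{k+1}\frac{\sqrt{2^{1-d}\ell_V}}{m}\cdot d^4m^2\ln^{12}T\,\Big(\frac\tau s\Big)^2\le\ln^{17}T\,B_{k+1}\sqrt{\ell_V}\Big(\frac\tau s\Big)^2$$

in expectation. The powers of $m$ cancel.

If $\lambda<64\Lambda^2$, bound the probability by $1$ and $\ell_W$ by $\ell_d$. This costs an extra factor of at most $m^3=8^k$, and it occurs only for $k\le k_0=O(\ln^{1/4}T)$. We may therefore take

$$B_k=4^k\ln^{13}T+8^{k\mathbf 1\{k\le k_0\}}\ln^{17}T\;B_{k+1}.$$

Then $\ln B_1=O(K\ln\ln T+k_0^2)=O(\sqrt{\ln T}\ln\ln T)$. Applying (A.6) to the initial sweep completes the proof. $\square$

**Proof of Corollary 1.** The first claim follows from Theorems 2 and 3. By Calvin et al. (2017, Theorem 1), $R_T^{\rm opt}=O(T^{-3q})$. If the ratio were bounded, then $R_{T^q}=O(T^{-3q})$. Monotonicity would give $R_T=O(T^{-3})$, contradicting Theorem 2. $\square$

**Proof of Theorem 4.** For a segment of length $\ell$ whose endpoint values differ by $D$, let $\gamma=\ell^{-1/2}+D/\ell$. Since $2x^2\ge x-1/8$, (4.1) gives

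$$P_S(h_S+y)\le2e^{-\gamma y}\quad\text{for }y\ge0.\tag{A.8}$$

Hence $I(S)\le2/\gamma$. At distance $1/(2\gamma^2)\le\ell/2$ from the higher endpoint, the posterior mean is at least $h_S-1/(2\gamma)$ and the standard deviation is at least $1/(2\gamma)$. Hence $I(S)\ge c/\gamma$.

Let $\sigma$ be the posterior standard deviation at the test point. Then $I(S)\le\sigma/\sqrt{2\pi}$, because the posterior mean is at most $h_S$ (see also Lemma 3 of YGL). Both children have length at least $\sigma^2$, and so at least $2\pi I(S)^2$.

*Upper bound.* If tests $2,\dots,T$ all selected indices above $T^{-1/2}$, all $T$ resulting segments would be longer than $2\pi/T$. This is impossible. So at some stopping time before $T$, every segment has $\gamma\ge c\sqrt T$. By (A.8), the regret at that time exceeds $y$ with conditional probability at most $\min\{1,2Te^{-cy\sqrt T}\}$. Integrating over $y$ gives the bound.

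*Lower bound.* By Gaussian tail bounds and Lévy's modulus of continuity, for a large constant $C$ the following both hold with probability at least $1/2$:

- Every standardized test outcome $Z$ up to period $T$ has $|Z|\le C\sqrt{\ln T}$.
- $|f(x)-f(x')|\le C\sqrt{|x-x'|\ln T}$ whenever $|x-x'|\ge1/T$.

On this event, the longest segment always has $\gamma\le C\sqrt{T\ln T}$. So every selected segment has index at least $c/\sqrt{T\ln T}$. Each child $S'$ of a selected segment $S$ then satisfies

$$\gamma(S')\le\gamma(S)+\frac{1+|Z|}{\sqrt{\ell_{S'}}}\le\frac{3+|Z|}{I(S)}\le C\sqrt T\ln T .$$

Thus, with probability at least $1/2$, all segments have index at least $c/(\sqrt T\ln T)$ after $T$ tests. Given the history, the expected regret is at least the index of a segment adjacent to the best known product. $\square$

## B Helpful Results

We use the notation of the proof of Lemma 2, and write $F=F_{p_1}$ and $J=J_{p_1}$ for the standard normal density. Let $Q(\theta)=\frac2{\sqrt3}\sin\frac{2\theta}3$.

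**Lemma B.1.** *$J$ is the distribution function of a random variable $H\ge0$. For $r>0$, let $x=6r/5$ and define $\theta\in(0,\pi/2)$ by $\cot\theta=\sqrt x$. Then*

$$\mathbb E\,F(\sqrt r\,H)\ge F(0)\,(1+x)^{-1/3}Q(\theta).$$

*Proof.* Let $Z$ be standard normal. Let $W\ge0$ be independent of $Z$, with $\mathbb P(W\le w)=(1-e^{-w/2})^{1/3}$. Conditioning on $Z$ shows that $H=\sqrt{Z^2+W}$ has distribution function $J$. For $\omega\ge0$,

$$\mathbb E\,e^{-\omega H^2/2}=(1+\omega)^{-1/2}g(\omega),\qquad g(\omega)=\frac{\Gamma(4/3)\Gamma(1+\omega)}{\Gamma(4/3+\omega)} .$$

The series for the digamma function gives

$$-3(\ln g)'(\omega)=\sum_{n\ge0}\frac1{(n+\omega+1)(n+\omega+\frac43)}\le\sum_{n\ge0}\frac1{(n+\omega+\frac23)(n+\omega+\frac53)}=\frac1{\omega+\frac23}.$$

So $g(\omega)\ge(1+3\omega/2)^{-1/3}$. The AM–GM inequality with weights $3/5$ and $2/5$ now yields

$$\mathbb E\,e^{-\omega H^2/2}\ge(1+6\omega/5)^{-5/6}.\tag{B.1}$$

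Next, let $X\sim\mathrm{Beta}(\frac12,\frac16)$ be independent of $H$. We claim that $F(z)=F(0)\,\mathbb E\,e^{-z^2/(2X)}$ for $z\ge0$. For $s>0$,

$$\int_0^\infty z^{s-1}F(z)\,dz=\frac{\Gamma(s)\Gamma(\frac13)}{\Gamma(s+\frac13)}\int_0^\infty w^{s-2/3}p_1(w)\,dw,$$

$$\int_0^\infty z^{s-1}\,\mathbb E\,e^{-z^2/(2X)}\,dz=2^{s/2-1}\Gamma(\tfrac s2)\,\mathbb EX^{s/2}.$$

By the duplication formula, both are constant multiples of $2^{s/2}\Gamma(\frac s2)\Gamma(\frac s2+\frac12)/\Gamma(\frac s2+\frac23)$. Uniqueness of the Mellin transform and evaluation at $z=0$ prove the claim.

By the claim and (B.1),

$$\frac{\mathbb E\,F(\sqrt rH)}{F(0)}\ge\mathbb E\Big(\frac X{X+x}\Big)^{5/6}=C_1\int_0^1z^{1/3}(1-z)^{-5/6}(z+x)^{-5/6}dz .$$

By Euler's integral, this equals $C_2(1+x)^{-5/6}\,{}_2F_1(\frac56,\frac16;\frac32;\sin^2\theta)$, since $\sin^2\theta=1/(1+x)$. We use the identity

$${}_2F_1(a,1-a;\tfrac32;\sin^2\theta)=\frac{\sin((2a-1)\theta)}{(2a-1)\sin\theta}$$

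(Abramowitz and Stegun, 1964, 15.1.15). It shows that the expression is $C_3(1+x)^{-1/3}\sin(2\theta/3)$. Letting $x\to0$, where the expectation tends to $1$, gives $C_3=2/\sqrt3$. $\square$

**Lemma B.2.** *$\mathcal D(p_s,p_{s'})\ge0$ for all $s,s'>0$.*

*Proof.* All terms of (A.1) are homogeneous of degree $-1/3$ in $(s,s')$. So we may take $s=\sin^2\alpha_1$ and $s'=\sin^2\alpha_2$, with $\alpha_1,\alpha_2>0$ and $\alpha_1+\alpha_2=\pi/2$. The double integral in (A.1) is then $F(0)$. Since $J_{p_{s'}}$ is the distribution function of $\sqrt{s'}H$,

$$\int_0^\infty-F_{p_s}'J_{p_{s'}}\,dz=\mathbb E\,F_{p_s}(\sqrt{s'}H)=s^{-1/3}\,\mathbb E\,F(H\cot\alpha_1),$$

and symmetrically for the other term. By Lemma B.1, it suffices to prove

$$\sum_{i=1}^2\Big(1+\frac{\cos^2\alpha_i}5\Big)^{-1/3}Q(\theta_i)\ge1,\qquad\text{where }\tan\theta_i=\sqrt{5/6}\,\tan\alpha_i.\tag{B.2}$$

Let $\nu=\sin\alpha_1\cos\alpha_1=\sin\alpha_2\cos\alpha_2$. We use three estimates.

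(i) We have $0\le\alpha_i-\theta_i\le\tan(\alpha_i-\theta_i)\le(\sqrt{6/5}-1)\nu\le\nu/10$. Also $0\le Q'\le0.8$ on $[0,\pi/2]$. So $\sum_iQ(\theta_i)\ge\sum_iQ(\alpha_i)-0.16\nu$.

(ii) We have $(1+z)^{-1/3}\ge1-z/3$ and $Q(\theta_i)\le\frac2{\sqrt3}\sin\alpha_i$. So the prefactors in (B.2) reduce the sum by at most

$$\frac2{15\sqrt3}\sum_i\cos^2\alpha_i\sin\alpha_i\le\frac{2\sqrt2}{15\sqrt3}\,\nu\le0.11\nu .$$

(iii) Let $z=\pi/6-2\alpha_1/3\in[-\pi/6,\pi/6]$. Then $\sum_iQ(\alpha_i)=\frac2{\sqrt3}\cos z$, and

$$2\nu=\cos3z=4\cos z\Big(\cos z+\frac{\sqrt3}2\Big)\Big(\cos z-\frac{\sqrt3}2\Big)\le(4+2\sqrt3)\Big(\cos z-\frac{\sqrt3}2\Big).$$

Hence $\sum_iQ(\alpha_i)\ge1+0.30\nu$.

Together these show that the left side of (B.2) is at least $1+(0.30-0.16-0.11)\nu\ge1$. $\square$
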